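# On the rarity of slow convergence of the Douglas-Rachford operator splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the $O(1/k)$ bound on the squared residual of the Douglas-Rachford method holds along every bounded subsequence of iterates, with the diameter of the subsequence in place of the distance to a solution. We use this to measure how rare slow convergence is, for arbitrary maximal monotone operators on $\mathbb R^n$ and fixed parameters.

For $0<\beta<2$, the solvable primal-dual shifts of a problem for which the $\beta$-th powers of the residuals can fail to be summable form a set of Hausdorff codimension at least $\beta$. Under a Gaussian shift of size $\sigma$, counting only instances with a fixed point within distance $R$ of the start, the expected number of iterations to reach residual $\varepsilon\le R/2$ is $O((1+nR^2/\sigma^2)\log(R/\varepsilon))$. It is $O(\varepsilon^{-\min\{d,2\}})$ if the worst member of a $d$-dimensional family of problems, $d>0$, is chosen after the shift is drawn. Examples show that the codimension and these two orders cannot be improved in general.

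## 1 Introduction

Conic programs, convex-concave saddle point problems and monotone variational inequalities can all be written as

$$0\in A(u)+B(u),\tag{1.1}$$

where $A$ and $B$ are maximal monotone operators on $\mathbb R^n$. Fix $\lambda>0$ and $\gamma\in(0,2)$, and write $J_A^\lambda=(I+\lambda A)^{-1}$ and $c_\gamma=\gamma(2-\gamma)$. The Douglas-Rachford method of [14], in the relaxed form of [9], is

$$w^{k+1}=w^k-\gamma e^k,\qquad e^k=H(w^k),\qquad H(w)=J_B^\lambda w-J_A^\lambda(2J_B^\lambda w-w).\tag{1.2}$$

It includes the proximal point algorithm (PPA) and the alternating direction method of multipliers. We call a zero $w^*$ of $H$ a fixed point. The solutions of (1.1) are the points $J_B^\lambda w^*$.

He and Yuan [11] proved that, for every fixed point $w^*$,

$$\|e^k\|^2\le\frac{\|w^0-w^*\|^2}{c_\gamma(k+1)}.\tag{1.3}$$

Thus $O(\varepsilon^{-2})$ iterations give $\|e^k\|\le\varepsilon$. This worst case is now well understood. The rate is $o(1/k)$ on each fixed problem [8]. For $\gamma=1$ the exact constant is known and is attained by a slow planar rotation [1, 10]. Modified schemes reach $O(1/k^2)$ [12, 13].

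These results do not say how many problems are slow. Mignot's differentiability theorem [16] and Rockafellar's analysis [17] imply that the PPA converges linearly for almost every solvable right-hand side, but give no bound on the rate. In the spirit of smoothed analysis [18], polynomial bounds that hold with high probability are known for gradient methods on perturbed matrix games [3] and for a restarted primal-dual method on random linear programs [20]. Those two papers randomize a matrix, so their models differ from ours. See [4, 7] for other recent uses of random perturbations in continuous optimization.

We embed (1.1) in the family of shifted problems

$$\eta\in A(u-\xi)+B(u),\qquad(\xi,\eta)\in\mathbb R^{2n},\tag{1.4}$$

to which (1.2) is applied with $A(\cdot-\xi)-\eta$ in place of $A$. For a linear or semidefinite program, split into its affine and conic parts, this shifts the right-hand side and the cost.

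The usual way to improve (1.3) is an error bound $\operatorname{dist}(w,H^{-1}(0))\le\kappa\|H(w)\|$, which halves the residual in $O(\kappa^2)$ steps. This loses too much for our purpose. Take $n=1$, $\lambda=1$, $B=0$, and let $A$ be the normal cone operator of $[-1,1]$. If $|\eta|\approx\varepsilon$, a point at distance one from the fixed point has residual about $\varepsilon$. For Gaussian $\eta$ this has probability of order $\varepsilon$. So even the best $\kappa$ at each residual level gives only $O(1/\varepsilon)$ expected iterations. On a family whose right-hand side passes through zero, it gives only $O(\varepsilon^{-2})$.

Our approach is to localize (1.3). We prove that *any* set of diameter $\rho$ contains at most $(1+17\rho/a)^2/c_\gamma$ iterates with residual at least $a$, however often the sequence leaves the set and returns. A slow sequence must therefore spread out, and monotonicity limits the number of shifts for which it has room to do so. This has three consequences, none of which needs any structure of $A$ or $B$.

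- After a Gaussian shift of size $\sigma$, counting instances with a fixed point within distance $R$ of $w^0$, the expected iteration count is $O((1+nR^2/\sigma^2)\log(R/\varepsilon))$. The mean squared residual of the unmodified method is $O(1/k^2)$.
- In the same model, let the worst member of a family with covering numbers $O(a^{-d})$, $d>0$, be selected after the shift is known. The expected count is then $O(\varepsilon^{-\min\{d,2\}})$. Thus tuning one Lipschitz parameter can force at most order $1/\varepsilon$, and two are needed to recover the order in (1.3).
- The solvable shifts for which $\sum_k\|e^k\|^\beta$ can diverge have Hausdorff codimension at least $\beta$, for $0<\beta<2$.

Section 4 gives matching examples. Section 5 treats variational inequalities on compact sets, where the restriction involving $R$ disappears and the noise need not be Gaussian.

## 2 Preliminaries

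We collect two facts about the iteration and then prove two volume estimates. The letters $C$ and $c$ denote positive absolute constants, which we have not tried to optimize. For a nonempty compact convex set $Z$, let $N_Z$ be its normal cone operator. Its Gaussian width is $\omega(Z)=\mathbb E\max_{x\in Z}g^Tx$, where $g$ is standard Gaussian. A ball of radius $r$ has width at most $r\sqrt n$.

Given $Z$, we measure the distance between two pairs $(A,B)$ and $(A',B')$ by

$$\Delta=\sup_{x\in\mathbb R^n}\|J_A^\lambda x-J_{A'}^\lambda x\|+\sup_{x\in Z}\|J_B^\lambda x-J_{B'}^\lambda x\|.\tag{2.1}$$

**Lemma 2.1** *Put $\zeta=\xi-\lambda\eta$. The residual map of (1.4) is $H_\zeta-\xi$, where*

$$H_\zeta(w)=J_B^\lambda w-J_A^\lambda(2J_B^\lambda w-w-\zeta).$$

*The map $H_\zeta$ is firmly nonexpansive. Replacing $(A,B)$ by $(A',B')$ changes it by at most $\Delta$ on $Z$.*

**Proof.** The resolvent of $A(\cdot-\xi)-\eta$ is $x\mapsto\xi+J_A^\lambda(x-\zeta)$, which gives the first assertion. The reflections $\mathcal R_A=2J_A^\lambda-I$ and $\mathcal R_B=2J_B^\lambda-I$ are nonexpansive, and

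$$2H_\zeta(w)=w+\zeta-\mathcal R_A(\mathcal R_Bw-\zeta).$$

The other two assertions follow from this formula. $\square$

In [11], each iterate is compared with a fixed point and with its successor. We need the same comparison at every lag.

**Lemma 2.2** *Let $\{w^k\}$ be generated by (1.2). The map $T=I-\gamma H$ is nonexpansive. For every integer $l\ge0$, the sequences $\|w^{k+l}-w^k\|$ and $\|e^k\|$ are nonincreasing in $k$, and*

$$c_\gamma\sum_{k=0}^\infty\|e^{k+l}-e^k\|^2\le\|w^l-w^0\|^2.\tag{2.2}$$

**Proof.** Firm nonexpansiveness of $H$ gives

$$\|Tx-Ty\|^2\le\|x-y\|^2-c_\gamma\|H(x)-H(y)\|^2.$$

Take $x=w^{k+l}$ and $y=w^k$, and sum over $k$ to get (2.2). The monotonicity of $\|e^k\|$ is the case $l=1$. $\square$

The next two lemmas integrate over Minty's parametrization of a monotone graph, a device used extensively in [2]. Let $M$ be maximal monotone with domain contained in $Z$. Let $b>0$ and $\tau\ge1$, and let $\varphi_b$ be the centered Gaussian density with covariance $b^2I$. Define

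$$x(z)=(M+\tau^{-1}I)^{-1}z,\qquad q(z)=z-\frac{x(z)}\tau,\qquad V(p)=\int_{\mathbb R^n}\varphi_b(q(z)-p)\,dz.\tag{2.3}$$

Then $x(z)\in Z$, $q(z)\in M(x(z))$, and $q$ is firmly nonexpansive.

We call a finite list of points *$(K,b)$-sparse* if every closed ball of radius $r\ge0$ contains at most $K(1+r/b)^2$ of its entries.

**Lemma 2.3** *If $y_1,\dots,y_m$ is $(K,b)$-sparse and $\operatorname{dist}(p,M(y_i))\le b$ for all $i$, then*

$$m\le25K\tau^2V(p).$$

**Proof.** Choose $q_i\in M(y_i)$ with $\|q_i-p\|\le b$, and put $h=(x(z)-y_i)/\tau$. Monotonicity gives $(q(z)-q_i)^Th\ge0$, so

$$
\begin{aligned}
\|z-p-y_i/\tau\|^2&=\|q(z)-p+h\|^2\\
&\ge\|q(z)-p\|^2+2(q_i-p)^Th+\|h\|^2\ \ge\ \|q(z)-p\|^2-b^2.
\end{aligned}
$$

With $f_i(z)=\varphi_b(z-p-y_i/\tau)$, it follows that $\int\max_if_i\le\exp(1/2)V(p)$. We also have $\sum_if_i\le(\max_if_i)^{1/2}\sum_if_i^{1/2}$. The Cauchy-Schwarz inequality therefore yields

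$$m^2\le\Big(\int\max_if_i\Big)\sum_{i,j}\int\sqrt{f_if_j}\le\exp(1/2)V(p)\sum_{i,j}\exp\Big(-\frac{\|y_i-y_j\|^2}{8b^2\tau^2}\Big).\tag{2.4}$$

Let $Y\ge0$ be a random variable with $\mathbb P(Y\ge t)=\exp(-t^2/2)$, so that $\mathbb EY^2=2$. For fixed $i$, the sum over $j$ in (2.4) equals

$$\mathbb E\,\#\{j:\|y_j-y_i\|\le2b\tau Y\}\le K\,\mathbb E(1+2\tau Y)^2\le K(1+2\sqrt2\,\tau)^2\le15K\tau^2.$$

Since $15\exp(1/2)<25$, the lemma follows. $\square$

To average $V$ we use the following bound on the Wills functional, due to McMullen [15]; see [19] for this Gaussian form. For every nonempty compact convex $X\subset\mathbb R^n$ and every $s>0$,

$$\int\max_{x\in X}\varphi_s(z-x)\,dz=\mathbb E\exp\max_{x\in X}\Big(\frac{g^Tx}s-\frac{\|x\|^2}{2s^2}\Big)\le\exp\frac{\omega(X)}s.\tag{2.5}$$

**Lemma 2.4** *For a random vector $p$, we have $\mathbb EV(p)\le3$ in each of the following cases.*

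*(a) $p$ is Gaussian with any mean and covariance $\sigma^2I$, and $\tau\ge\omega(Z)/\sigma$.*

*(b) The coordinates of $p$ are independent with densities at most $\phi$, the set $Z$ lies in a coordinate box with sides $D_1,\dots,D_n$, and $\tau\ge\phi\sum_iD_i$.*

**Proof.** (a) With $s^2=\sigma^2+b^2$, we have

$$\mathbb EV(p)=\int\varphi_s(z-\mathbb Ep-x(z)/\tau)\,dz.$$

By (2.5) with $X=Z/\tau$, this is at most $\exp(1)$.

(b) Let $\pi_i$ be the density of $p_i$ convolved with the centered Gaussian density of variance $b^2$. It is smooth and satisfies $0<\pi_i\le\phi$. Let $G_i$ be its distribution function. Then $\mathbb EV(p)=\int\prod_i\pi_i(q_i(z))\,dz$, where subscripts now denote coordinates. Consider the Lipschitz map $\Psi$ given by

$$\Psi_i(z)=G_i(q_i(z))+\phi\,x_i(z)/\tau.$$

Suppose that $\Psi(z)=\Psi(z')$. Then every product $(q_i(z)-q_i(z'))(x_i(z)-x_i(z'))$ is nonpositive, and it vanishes only if both factors do. The sum of these products is nonnegative by monotonicity, so $z=z'$. Hence $\Psi$ is injective.

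Almost everywhere, $Dq=(I+S)/2$ and $Dx/\tau=(I-S)/2$ for a matrix $S$ with $\|S\|\le1$. Expanding the determinant row by row gives

$$\det D\Psi=\sum_\Sigma\ \prod_{\Sigma_{ii}=1}\pi_i(q_i)\prod_{\Sigma_{ii}=-1}\phi\ \cdot\ \det\frac{I+\Sigma S}2,$$

where $\Sigma$ runs over the diagonal sign matrices. The determinants on the right are nonnegative because $\|\Sigma S\|\le1$. They sum to $\det I=1$ by the same expansion. Thus $\det D\Psi\ge\prod_i\pi_i(q_i)$, and the area formula gives

$$\mathbb EV(p)\le\operatorname{vol}\Psi(\mathbb R^n)\le\prod_i(1+\phi D_i/\tau)\le\exp(1).\qquad\square$$

## 3 Main results

We begin by localizing (1.3). The first lemma shows that a near return of the sequence forces the residual to drop. The second shows that a drop of the residual forces the sequence away from its starting point. Neither assumes that (1.1) has a solution.

**Lemma 3.1** *Let $a>0$ and $l\ge1$. If $\|e^0\|\le2a$ and $\|w^l-w^0\|\le\gamma la/4$, then $\|e^m\|\le a/2$ for some $m\le16\gamma^2l^2/c_\gamma$.*

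**Proof.** Put

$$\bar e^k=\frac1l\sum_{j=0}^{l-1}e^{k+j}=\frac{w^k-w^{k+l}}{\gamma l}.$$

Lemma 2.2 gives $\|\bar e^k\|\le a/4$ and $\|w^j-w^0\|\le2\gamma aj$. By Minkowski's inequality and (2.2),

$$\Big(\sum_{k=0}^\infty\|e^k-\bar e^k\|^2\Big)^{1/2}\le\frac1l\sum_{j=0}^{l-1}\frac{\|w^j-w^0\|}{\sqrt{c_\gamma}}\le\frac{\gamma al}{\sqrt{c_\gamma}}.$$

Each $k$ with $\|e^k\|>a/2$ contributes at least $a^2/16$ to the sum of squares. The number $m$ of such indices is therefore at most $16\gamma^2l^2/c_\gamma$. By monotonicity they are $0,\dots,m-1$. $\square$

**Lemma 3.2** *If $\|e^t\|\ge a>0$ and $\|e^m\|\le a/2$, then*

$$\|w^t-w^0\|\ge\frac{at}2\sqrt{\frac{c_\gamma}m}.$$

**Proof.** Since the residual norms do not increase, $m>t$ and

$$\sum_{k=0}^{m-1}\big(\|e^k\|-\|e^{k+t}\|\big)=\sum_{k=0}^{t-1}\big(\|e^k\|-\|e^{m+k}\|\big)\ge\frac{at}2.$$

By the Cauchy-Schwarz inequality and (2.2), the left side is at most $\sqrt{m/c_\gamma}\,\|w^t-w^0\|$. $\square$

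Combining the two lemmas gives the estimate on which all our upper bounds rest.

**Theorem 3.1** *Let $\{w^k\}$ be generated by (1.2), and let $a>0$. Suppose that the iterates with indices $t_0<\dots<t_{N-1}$ lie in a set of diameter $\rho$ and have residual norms at least $a$. If these norms are also at most $2a$, then*

$$N\le\Big(1+\frac{8\rho}{\gamma a}\Big)\Big(1+\frac{8\rho}{(2-\gamma)a}\Big)\le\frac1{c_\gamma}\Big(1+\frac{8\rho}a\Big)^2.\tag{3.1}$$

*Without the upper restriction on the norms,*

$$N\le\frac1{c_\gamma}\Big(1+\frac{17\rho}a\Big)^2.\tag{3.2}$$

**Proof.** We may assume that $t_0=0$. To prove (3.1), put

$$t=t_{N-1},\qquad h=\lfloor8\rho/(\gamma a)\rfloor+1,\qquad r=\lfloor(N-1)/h\rfloor.$$

Then $N\le h(r+1)$, so it suffices to show that $r\le8\rho/((2-\gamma)a)$.

Assume $r\ge1$. Let $l$ be the smallest of the gaps $t_{(i+1)h}-t_{ih}$, $0\le i<r$, and let $s$ be the index at which this gap begins. Then $h\le l\le t/r$. Nonexpansiveness transfers this return to the start of the sequence:

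$$\|w^l-w^0\|\le\|T^lw^0-T^lw^s\|+\|w^{s+l}-w^0\|\le2\rho\le\gamma la/4.$$

Take $m$ from Lemma 3.1. Lemma 3.2 then gives

$$\rho\ge\|w^t-w^0\|\ge\frac{at}2\cdot\frac{c_\gamma}{4\gamma l}\ge\frac{(2-\gamma)ar}8,$$

as required. With $x=\rho/a$, the product in (3.1) equals $1+(16x+64x^2)/c_\gamma$. Since $c_\gamma\le1$, the second inequality in (3.1) follows.

For (3.2), we may increase $a$ to the smallest of the $N$ residual norms. As $H$ is nonexpansive, all these norms lie in $[a,a+\rho]$. This interval is covered by at most $1+\log_2(1+x)\le1+2x$ intervals $[2^ja,2^{j+1}a]$, $j\ge0$. Summing (3.1) over them gives

$$N\le1+2x+\frac{32x+256x^2/3}{c_\gamma}\le\frac{(1+17x)^2}{c_\gamma}.\qquad\square$$

In particular, suppose that $w^k$ is the $N$-th iterate to visit a set of diameter $\rho$, with $N\ge4/c_\gamma$. Then (3.2) gives

$$\|e^k\|^2\le\frac{34^2\rho^2}{c_\gamma N}.$$

Up to the constant, (1.3) is the case of the ball about $w^*$ that contains the whole sequence.

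We next let the shift in (1.4) be random. Let $\xi$ and $\eta$ be independent centered Gaussian vectors with covariances $\sigma_1^2I$ and $\sigma_2^2I$, where $\sigma_1,\sigma_2>0$. Define the size $\sigma$ of the shift by

$$\sigma^{-2}=\sigma_1^{-2}+(\lambda\sigma_2)^{-2}.\tag{3.3}$$

Given $\zeta=\xi-\lambda\eta$, the vector $\xi$ is Gaussian with covariance $\sigma^2I$. We say that an iterate has *level $a$* if $a<\|e^k\|\le2a$.

**Lemma 3.3** *Fix $(A,B)$, a nonempty compact convex set $Z$ and $a>0$. There is a Borel function $m_a(\xi,\eta)$ with*

$$\mathbb E\,m_a\le\frac C{c_\gamma}\Big(1+\frac{\omega(Z)}\sigma\Big)^2$$

*and the following property. Let $(A',B')$ be any pair within distance $a$ of $(A,B)$ in the sense of (2.1). For every shift $(\xi,\eta)$ of that pair and every starting point, at most $m_a(\xi,\eta)$ iterates of level $a$ lie in $Z$.*

**Proof.** Let $H_\zeta$ belong to $(A,B)$. In (2.3), take

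$$M=H_\zeta+N_Z,\qquad b=3a,\qquad\tau=1+\omega(Z)/\sigma,$$

and call the resulting function $V_\zeta$. The point $x(z)$ depends continuously on $(z,\zeta)$, so $V_\zeta(\xi)$ is jointly Borel.

By Lemma 2.1, each iterate under consideration satisfies $\|H_\zeta(w^k)-\xi\|\le3a$. By (3.1), a ball of radius $r$ contains at most $(1+16r/a)^2/c_\gamma$ of these iterates. Their list is thus $(K,b)$-sparse with $K=48^2/c_\gamma$. Lemma 2.3 shows that $m_a=25K\tau^2V_\zeta(\xi)$ has the stated property. Lemma 2.4(a), applied conditionally on $\zeta$, bounds its expectation. $\square$

Fix $w^0$ and $R>0$, and take for $Z$ the ball of radius $2R$ about $w^0$. Call a shifted problem *admissible* if it has a fixed point within distance $R$ of $w^0$. Put $k_\varepsilon=\min\{k:\|e^k\|\le\varepsilon\}$ for an admissible problem, and $k_\varepsilon=0$ otherwise. Some such restriction is needed because (1.4) may have no solution.

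For a family $\mathcal P$ of pairs, let $\mathcal N(\mathcal P,a)$ be the least number of balls of radius $a$, in the distance (2.1), that cover it. If a supremum over $\mathcal P$ is not measurable, its expectation means the outer expectation.

**Theorem 3.2** *Let $\mathcal P$ be a family of pairs of maximal monotone operators on $\mathbb R^n$, all subjected to the same Gaussian shift. For $0<\varepsilon<R$,*

$$\mathbb E\sup_{\mathcal P}k_\varepsilon\le\Gamma\sum_{s=1}^{\lceil\log_2(R/\varepsilon)\rceil}\mathcal N(\mathcal P,2^{-s}R),\qquad\Gamma=\frac C{c_\gamma}\Big(1+\frac{nR^2}{\sigma^2}\Big).\tag{3.4}$$

**Proof.** For an admissible problem, $\|w^k-w^*\|\le R$ for all $k$. Hence every iterate lies in $Z$ and $\|e^k\|\le R$. Each iterate with $k<k_\varepsilon$ therefore has level $2^{-s}R$ for some $s$ in the range of summation.

For each such level $a$, cover $\mathcal P$ by $\mathcal N(\mathcal P,a)$ balls and add up the functions $m_a$ of their centers. The total over all levels bounds $k_\varepsilon$ for every member of $\mathcal P$. Since $\omega(Z)\le2R\sqrt n$, Lemma 3.3 gives (3.4). $\square$

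**Corollary 3.1** *For a single pair $(A,B)$ and $0<\varepsilon<R$, let $\mathcal E$ be the event that the shifted problem is admissible. Then*

$$\mathbb E\,k_\varepsilon\le\Gamma\Big\lceil\log_2\frac R\varepsilon\Big\rceil,\qquad\mathbb E\big[\|e^k\|^2\mathbf 1_{\mathcal E}\big]\le\frac{6\Gamma R^2}{c_\gamma(k+1)^2}\quad(k\ge0).\tag{3.5}$$

*For a family with $\mathcal N(\mathcal P,a)\le(\ell/a)^d$ for $0<a\le R$, where $d>0$,*

$$\mathbb E\sup_{\mathcal P}k_\varepsilon\le\min\Big\{\frac\Gamma{1-2^{-d}}\Big(\frac{2\ell}\varepsilon\Big)^d,\ \frac{R^2}{c_\gamma\varepsilon^2}\Big\}.\tag{3.6}$$

**Proof.** The bounds on $k_\varepsilon$ follow from (3.4) and (1.3). For the residual, put $j=\lfloor k/2\rfloor$ and $b^2=2R^2/(c_\gamma(k+1))$. On $\mathcal E$, (1.3) gives $\|e^j\|\le b$. Hence

$$\frac{k+1}2\|e^k\|^2\le\sum_{i\ge j}\|e^i\|^2\le\sum_{s\ge1}(2^{1-s}b)^2\,m_{2^{-s}b}.$$

The expectation of the right side is at most $4\Gamma b^2/3$. $\square$

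The case $d=1$ covers a right-hand side moving along a rectifiable curve. It also covers a regularization path $A_t=t\,\partial\|\cdot\|_1$ with $0\le t\le t_{\max}$, since then $\Delta\le\lambda\sqrt n\,|t-t'|$. After the shift, the slowest admissible problem on the whole path needs $O(1/\varepsilon)$ iterations in expectation.

Our last upper bound is a deterministic statement. Let $\mathcal S_\beta$ be the set of $(\xi,\eta)$ for which (1.4) has a solution and $\sum_k\|e^k\|^\beta=\infty$ for some starting point. The analysis in [11] shows that $\mathcal S_2$ is empty. For a solvable shift outside $\mathcal S_\beta$, monotonicity of the residual gives $\|e^k\|=o(k^{-1/\beta})$ from every starting point.

**Theorem 3.3** *For all maximal monotone $A,B$ on $\mathbb R^n$ and all $0<\beta<2$, the Hausdorff dimension of $\mathcal S_\beta$ is at most $2n-\beta$.*

**Proof.** Fix $0<\alpha<\beta$ and an integer $R\ge1$. Let $Z$ now be the ball of radius $R$ about the origin. For $a=2^{-s}$, $s\ge1$, let $G_s$ be the set of shifts $v\in\mathbb R^{2n}$ with $\|v\|\le R$ for which some sequence has at least $a^{-\alpha}$ iterates of level $a$ in $Z$.

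A shift of length at most $a/(2+\lambda)$ changes $J_A^\lambda$ by at most $a$, by the resolvent formula in the proof of Lemma 2.1. Apply Lemma 3.3 with $\sigma_1=\sigma_2=1$. It gives $m_a\ge a^{-\alpha}$ throughout the $a/(2+\lambda)$-neighborhood of $G_s$.

The Gaussian density is bounded below on the ball of radius $R+1$. By Markov's inequality, this neighborhood therefore has Lebesgue measure $O(a^\alpha)$, with a constant independent of $s$. A maximal $a$-separated subset of $G_s$ thus has $O(a^{\alpha-2n})$ points, and the balls of radius $a$ about them cover $G_s$. Summing over $s$ shows that $\limsup_sG_s$ has zero $d$-dimensional Hausdorff measure for every $d>2n-\alpha$.

Now let $v\in\mathcal S_\beta$. The corresponding sequence is bounded and its residuals tend to zero. If all but finitely many levels $2^{-s}$ contained fewer than $2^{s\alpha}$ iterates, then $\sum_k\|e^k\|^\beta$ would converge. So $v\in\limsup_sG_s$ for some $R$. Take the union over $R$ and let $\alpha$ increase to $\beta$. $\square$

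## 4 Sharpness of the main results

We now show that the first bound in (3.5), the powers of $k$ and $\varepsilon$ in (3.5) and (3.6), and the dimension in Theorem 3.3 are best possible. Throughout this section $\lambda=1$ and $B=0$, and $\gamma\in(0,2)$ is arbitrary.

The building block is the slow rotation known from the worst-case analysis [1, 10]. Let $W_0$ be a planar rotation through a right angle, and let $0<\theta\le1/2$. Suppose that

$$e^k=v^k-(I+\theta W_0)^{-1}v^k,\qquad v^{k+1}=v^k-\gamma e^k.$$

Then $\|e^k\|^2=\theta^2\|v^k\|^2/(1+\theta^2)$ and $\|v^{k+1}\|^2=\|v^k\|^2-c_\gamma\|e^k\|^2$. Consequently

$$\|e^k\|\ge\tfrac45\,\theta\,\|v^0\|\exp(-c_\gamma\theta^2k).\tag{4.1}$$

In the next theorem we take $w^0=0$ and $\sigma_1=\sigma_2=1$, so that $\sigma^2=1/2$. Rescaling gives every case with $\sigma_1=\lambda\sigma_2$. The condition on $R$ says that it exceeds a fixed multiple of the typical length of the shift.

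**Theorem 4.1** *Let $n\ge2$ and $R\ge64\sqrt n$.*

*(i) There is an operator $A$, the sum of a skew-symmetric matrix and the normal cone operator of a cube, such that for all sufficiently small $\varepsilon$,*

$$\mathbb E\,k_\varepsilon\ge\frac{c\,nR^2}{c_\gamma}\log\frac R\varepsilon.$$

*For each sufficiently large $k$, there is an operator of this form with $\mathbb E[\|e^k\|^2\mathbf 1_{\mathcal E}]\ge cR^4/(c_\gamma k)^2$.*

*(ii) Let $n=2$, let $Q$ be a nonempty subset of the unit disc, and let $0<\varepsilon\le1/15$. There is a family $\{A_q\}_{q\in Q}$ of affine monotone operators, with mutual distances $\Delta\le\|q-q'\|$, such that*

$$\mathbb E\sup_{q\in Q}k_\varepsilon\ge\frac{cR^2}{c_\gamma}\,\mathcal N(Q,30\varepsilon).$$

*Here $\mathcal N(Q,\cdot)$ is the Euclidean covering number.*

**Proof.** (i) Put $r=R/(2\sqrt n)\ge32$, $\Omega=[-r,r]^n$ and $h=1/(2n)$. Let $A=N_\Omega+\theta W$, where $W_{ij}=\operatorname{sign}(j-i)$ and $0<\theta nr\le h$. In the variable $x^k=w^k-\xi$, the iteration is

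$$y^k=P_\Omega(x^k+\eta-\theta Wy^k),\qquad e^k=x^k-y^k,\qquad x^{k+1}=x^k-\gamma e^k,$$

where $P_\Omega$ is the projection onto $\Omega$ and $x^0=-\xi$. Note that $|(Wy)_i|\le nr$ for $y\in\Omega$.

For a pair $P$ of coordinates, let $\mathcal E_P$ be the event on which the following three conditions hold.

1. $|\eta_l|>2h$ for every $l\notin P$.
2. $\eta_P=\theta(Wx^*)_P$ for a vector $x^*$ with $x_l^*=r\operatorname{sign}\eta_l$ for $l\notin P$ and $r/4\le\|x_P^*\|\le r/3$.
3. $\|\xi_P\|\le2$ and $\|\xi\|\le2\sqrt n$.

The first and third conditions have probabilities at least $1/5$ and $1/2$. Given the other coordinates, the second asks $\eta_P$ to lie in an annulus of area $7\pi\theta^2r^2/144$ inside $[-h,h]^2$. The events $\mathcal E_P$ are therefore disjoint, and their union has probability at least $cn^2\theta^2r^2$. On $\mathcal E_P$ we have $\eta\in A(x^*)$ and $\|x^*+\xi\|\le R$, so the problem is admissible.

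We follow the iteration on $\mathcal E_P$. Let $l\notin P$, say with $\eta_l>0$, and put $d_k=r-x_l^k$. We have $\eta_l-\theta(Wy^k)_l\ge h$. Thus $y_l^k=r$ if $d_k\le h$, and $0\le r-y_l^k\le d_k-h$ otherwise. Since $d_{k+1}=(1-\gamma)d_k+\gamma(r-y_l^k)$, we get

$$|d_{k+1}|\le\max\{|1-\gamma|\,|d_k|,\ |d_k|-\gamma h\},\qquad|d_0|\le r+2\sqrt n.$$

The case $\eta_l<0$ is symmetric. Hence there is $k_0\ge1$, depending only on $n,r,\gamma$, such that $y_l^k=x_l^*$ for all $l\notin P$ and $k\ge k_0$.

We now also require $96\theta nk_0\le1$. Whenever $\|x_P^k\|\le5r/6$, the projection is inactive in the coordinates $P$, and $\|x_P^{k+1}-x_P^k\|\le6\theta nr$. As $\|x_P^0\|\le r/16$, this gives $\|x_P^{k_0}\|\le r/8$. Therefore

$$r/8\le\|x_P^{k_0}-x_P^*\|\le11r/24.$$

From step $k_0$ on, $x_P^k-x_P^*$ obeys the rotation recursion above. Its norm decreases, so $\|x_P^k\|\le5r/6$ remains true. By (4.1) and monotonicity of the residual,

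$$\|e^k\|\ge\|e^{k+k_0}\|\ge\frac{\theta r}{10}\exp(-c_\gamma\theta^2k)\qquad(k\ge0).$$

For small $\varepsilon$ it follows that

$$\mathbb E\,k_\varepsilon\ge cn^2\theta^2r^2\cdot\frac1{c_\gamma\theta^2}\log\frac{\theta r}{10\varepsilon}.$$

This proves the first assertion, since $n^2r^2=nR^2/4$. For the second, take $\theta=(c_\gamma k)^{-1/2}$.

(ii) Let $A_q(u)=\theta W_0u-q$ with $\theta=15\varepsilon/R$. Suppose that $\|\xi\|\le R/4$ and

$$\theta R/2\le\|\eta+q\|\le3\theta R/4.\tag{4.2}$$

The fixed point $\xi+(\theta W_0)^{-1}(\eta+q)$ then has norm between $R/4$ and $R$. So (4.1) gives $k_\varepsilon\ge1/(c_\gamma\theta^2)$.

Let $q$ range over a maximal $30\varepsilon$-separated subset of $Q$, which has at least $\mathcal N(Q,30\varepsilon)$ points. The annuli (4.2) are disjoint and lie in the disc of radius 2. Each has probability at least $c\theta^2R^2$. Since $\xi$ is independent of $\eta$ and $\mathbb P(\|\xi\|\le R/4)\ge1/2$, the assertion follows. $\square$

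For every $0<d\le2$ there is a planar set with covering numbers of order $a^{-d}$. Part (ii) therefore shows that the exponent $\min\{d,2\}$ in (3.6) is exact. As usual in worst-case bounds, the example depends on $\varepsilon$.

For Theorem 3.3 we construct one operator that contains slow rotations at infinitely many scales. We use Kirszbraun's theorem, by which a nonexpansive map from a subset of $\mathbb R^2$ into $\mathbb R^2$ extends to a nonexpansive map on $\mathbb R^2$. We also use the following case of the mass transference principle [6]. Take a sequence of discs with radii $r_i\to0$, and let $0<s<2$. If almost every point of the plane lies in infinitely many of the concentric discs of radii $r_i^{s/2}$, then the set of points lying in infinitely many of the original discs has Hausdorff dimension at least $s$.

**Theorem 4.2** *For each $n\ge2$ there is a maximal monotone operator $A$ on $\mathbb R^n$ such that $\mathcal S_\beta$ has Hausdorff dimension exactly $2n-\beta$ for every $0<\beta<2$.*

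**Proof.** First let $n=2$, and identify $\mathbb R^2$ with $\mathbb C$. Let $\nu_1,\nu_2,\dots$ list each positive rational infinitely often. Define $t_j,r_j,\theta_j>0$ recursively by

$$7t_j=2^{-j}\min\big(\{1\}\cup\{\theta_i^2r_i/100:i<j\}\big),\qquad r_j=t_j^{j+1},\qquad\theta_j=r_j^{\nu_j}.$$

Let $L_j$ be the lattice $(4r_j/t_j)\mathbb Z^2$. Starting from $U_0=0$, define

$$U_j(x)=(1-t_j)U_{j-1}(g)+\exp(\mathrm i\theta_j)(x-g)\qquad\text{for }|x-g|\le r_j,\ g\in L_j.$$

If $U_{j-1}$ is nonexpansive, so is $U_j$ on the union of these discs. Indeed, for points $x,x'$ in discs with centers $g\ne g'$,

$$|U_jx-U_jx'|\le(1-t_j)|g-g'|+2r_j\le|g-g'|-2r_j\le|x-x'|.$$

Extend $U_j$ to the plane by Kirszbraun's theorem. Every point is within $3r_j/t_j\le3t_j$ of $L_j$. By induction, $\sup|U_j-U_{j-1}|\le7t_j$ and $\sup|U_j|\le1$. Hence $U_j$ converges uniformly to a bounded nonexpansive map $U$ with $\sup|U-U_j|\le\theta_j^2r_j/100$.

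The map $G=(I-U)/8$ is firmly nonexpansive and $1/4$-Lipschitz. It is onto by Brouwer's theorem. Let $A$ be the maximal monotone operator with resolvent $I-G$. By Lemma 2.1, in the variable $x^k=w^k-\zeta$ the iteration is

$$x^{k+1}=x^k-\gamma e^k,\qquad e^k=G(x^k)-\eta.$$

Put $a_j=\theta_jr_j$ and $\mu_j=(1-\exp(\mathrm i\theta_j))/8$. Then $|\mu_j|\ge\theta_j/9$ and $|1-\gamma\mu_j|\ge1-\theta_j^2/8$. For $x,x'$ in one disc of generation $j$,

$$|G(x)-G(x')-\mu_j(x-x')|\le\theta_j^2r_j/400.\tag{4.3}$$

Fix a rational $\nu>0$ and put $\beta=2\nu/(1+\nu)$. Consider the discs of radius $a_j/1000$ about the points $G(g)$, where $\nu_j=\nu$, $g\in L_j$ and $|g|\le j$. Let $X$ be the set of points that lie in infinitely many of them.

Since $G$ is onto, every point of the plane is within $r_j/t_j=r_j^{j/(j+1)}$ of such a center, for all large $j$ with $\nu_j=\nu$. If $s<2/(1+\nu)=2-\beta$, this distance is eventually less than $(a_j/1000)^{s/2}$. By mass transference, $X$ has dimension at least $2-\beta$.

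We show that every $\eta\in X$ gives slow convergence. Suppose that $|\eta-G(g)|\le a_j/1000$ with $g\in L_j$ and $\nu_j=\nu$. By (4.3), the map $x\mapsto x-\mu_j^{-1}(G(x)-\eta)$ sends the disc $|x-g|\le r_j$ into the disc $|x-g|\le r_j/30$. By Brouwer's theorem, $G^{-1}(\eta)$ meets the larger disc, and it does so only inside the smaller one. Being convex, it lies in the smaller disc. This holds for infinitely many $j$, so $G^{-1}(\eta)$ is a single point $x^*$.

Start from any $x^0\ne x^*$. Then $\delta_k=|x^k-x^*|$ decreases to zero by [9]. Also $\delta_{k+1}\ge\delta_k/2$, because $\gamma G$ is $1/2$-Lipschitz. For each sufficiently large $j$ as above, some $\delta_k$ therefore lies in $[r_j/4,r_j/2]$. All later iterates stay in the disc $|x-g|\le r_j$, where (4.3) gives

$$\delta_{k+1}\ge\delta_k-\theta_j^2r_j/16-\theta_j^2r_j/200\ge\delta_k-\theta_j^2r_j/14.$$

After $k_j=\lceil\theta_j^{-2}\rceil\le2\theta_j^{-2}$ further steps, the distance is still at least $r_j/10$. By (4.3), the residual is then at least $a_j/90-a_j/400\ge a_j/120$. Monotonicity gives $\|e^{k_j}\|\ge a_j/120$.

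Since $a_j^\beta=\theta_j^2$, the sequence $k\|e^k\|^\beta$ does not tend to zero. As $\|e^k\|$ is nonincreasing, $\sum_k\|e^k\|^\beta=\infty$. This holds for every $\xi$.

For $n>2$, let $G$ act as $I/8$ on the remaining coordinates. In all cases $\mathcal S_\beta$ contains $\mathbb R^n\times X\times\mathbb R^{n-2}$, which has dimension at least $2n-\beta$. The values of $\beta$ treated so far are dense in $(0,2)$, and $\mathcal S_\beta\supset\mathcal S_{\beta'}$ for $\beta<\beta'$. So the lower bound holds for every $\beta$, and Theorem 3.3 gives equality. $\square$

## 5 Applications to monotone variational inequalities

We finally consider the two schemes for variational inequalities studied in [11]. On a compact set it is enough to perturb the mapping by a random vector, and no instance has to be excluded.

Let $\Omega\subset\mathbb R^n$ be compact and convex with diameter $D>0$, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. The problem is to find $u^*\in\Omega$ with

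$$(u-u^*)^T(F(u^*)-\eta)\ge0\qquad\forall u\in\Omega.\tag{5.1}$$

With $A=N_\Omega+F-\eta$ and $B=0$, the scheme (1.2) is the relaxed PPA

$$u^{k+1}=u^k-\gamma e^k,\qquad e^k=u^k-J_A^\lambda u^k,\tag{5.2}$$

where $w^k=u^k$. With $A=N_\Omega$ and $B=F-\eta$, it is

$$u^{k+1}+\lambda F(u^{k+1})=u^k+\lambda F(u^k)-\gamma e^k,\qquad e^k=u^k-P_\Omega[u^k-\lambda(F(u^k)-\eta)],\tag{5.3}$$

where $w^k=u^k+\lambda(F(u^k)-\eta)$. For (5.2) put $\Lambda=1$. For (5.3) we assume that $F$ is $L$-Lipschitz and put $\Lambda=1+\lambda L$.

We allow two kinds of noise. The second is the bounded-density model used in discrete optimization [5].

(a) The vector $\eta$ is Gaussian with covariance $\sigma_2^2I$. Put $\tau=1+\omega(\Omega)/(\lambda\sigma_2)$.

(b) The coordinates of $\eta$ are independent with densities at most $\phi$, and $\Omega$ lies in a coordinate box with sides $D_i$. Put $\tau=1+\phi\sum_iD_i/\lambda$.

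**Theorem 5.1** *Under these assumptions, let $u^0\in\Omega$ and $0<\varepsilon<D$. For either scheme and either kind of noise,*

$$\mathbb E\min\{k:\|e^k\|\le\varepsilon\}\le\frac{C\Lambda^4\tau^2}{c_\gamma}\Big\lceil\log_2\frac D\varepsilon\Big\rceil.$$

**Proof.** Put $M=\lambda F+N_\Omega$, $p=\lambda\eta$ and $y^k=u^k-e^k\in\Omega$. For (5.2), the set $M(y^k)$ contains $p+e^k$. For (5.3), it contains $p+e^k+\lambda(F(y^k)-F(u^k))$. Hence each iterate of level $a$ satisfies $\operatorname{dist}(p,M(y^k))\le b$, where $b=2\Lambda a$.

Consider the iterates of level $a$ whose points $y^k$ lie in a given ball of radius $r$. The corresponding points $w^k$ have diameter at most $\Lambda(2r+4a)$. By (3.1), their number is at most

$$\frac{(1+32\Lambda+32\Lambda^2r/b)^2}{c_\gamma}.$$

Thus the points $y^k$ of level $a$ form a $(K,b)$-sparse list with $K=33^2\Lambda^4/c_\gamma$. By Lemmas 2.3 and 2.4 with $Z=\Omega$, their expected number is at most $75K\tau^2$.

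Finally, $\|e^0\|\le D$ because $u^0$ and $y^0$ lie in $\Omega$. Summing over the levels $2^{-s}D$ with $1\le s\le\lceil\log_2(D/\varepsilon)\rceil$ proves the theorem. $\square$

For Gaussian noise, the dimension enters only through the width of $\Omega$. A product of two probability simplices has width $O(\sqrt{\log n})$. So on any matrix game with a Gaussian linear term added, the relaxed PPA with fixed $\gamma$ reaches residual $\varepsilon$ in $O\big((1+\log n/(\lambda\sigma_2)^2)\log(1/\varepsilon)\big)$ expected iterations, whatever the payoff matrix.

## References

[1] H. Abbaszadehpeivasti and M. Zamani, On the convergence rate of the Douglas-Rachford splitting algorithm, arXiv:2509.06676.

[2] G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999).

[3] I. Anagnostides and T. Sandholm, Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis, NeurIPS 2024.

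[4] F. Areces, J. C. Duchi and M. Sommers, Random tilts to find stationary points in stochastic convex optimization, arXiv:2609.17798.

[5] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006).

[6] V. Beresnevich and S. Velani, A mass transference principle and the Duffin-Schaeffer conjecture for Hausdorff measures, Ann. of Math. 164 (2006).

[7] D. Cortild and C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282.

[8] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016.

[9] J. Eckstein and D. P. Bertsekas, On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators, Math. Program. 55 (1992).

[10] G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020).

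[11] B. He and X. Yuan, On the convergence rate of Douglas-Rachford operator splitting method, Math. Program. 153 (2015).

[12] D. Kim, Accelerated proximal point method for maximally monotone operators, Math. Program. 190 (2021).

[13] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021).

[14] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979).

[15] P. McMullen, Inequalities between intrinsic volumes, Monatsh. Math. 111 (1991).

[16] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal. 22 (1976).

[17] R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976).

[18] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004).

[19] R. A. Vitale, The Wills functional and Gaussian processes, Ann. Probab. 24 (1996).

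[20] Z. Xiong, High-probability polynomial-time complexity of restarted PDHG for linear programming, arXiv:2501.00728.
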